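\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Exact recovery of touching spheres from finite samples]{On the exact recovery of touching spheres\\ by $k$-means clustering of finite samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimizer of the mean-squared error in $k$-means clustering when $m$ points are drawn uniformly from each of $k$ non-overlapping unit spheres in $\R^n$. Bodmann and George showed that two touching spheres are identified in every dimension $n\ge3$ if the sample is replaced by the surface measure. We determine how much of this remains true for samples. As $m\to\infty$, the probability that every point drawn from two touching spheres is assigned correctly tends to $0$ for $2\le n\le4$, to $\sqrt{20/23}$ for $n=5$, and to $1$ for $n\ge6$. In dimensions three and four, the number of misplaced points has order $m^{1/2}$ and $m^{1/4}$, respectively. For fixed $n\ge6$, recovering every arrangement of $k$ spheres with probability tending to one requires $k=o(m^{(n-5)/4})$. If $n$ exceeds an absolute constant, then this condition is also sufficient, and we find the sharp gap needed between the spheres when $k$ is a larger power of $m$.
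\end{abstract}
\maketitle

\section{Introduction}

A common way to divide a set of vectors into $k$ clusters is to minimize the mean-squared distance of the vectors from the centroids of their clusters. This is the objective behind Lloyd's algorithm \cite{Lloyd}. When the vectors come from $k$ distributions that do not overlap, one hopes for \emph{exact recovery}: the minimizer should group every vector with the others from its distribution.

The same objective, with a probability measure in place of the data, is studied in vector quantization \cite{GL}. Pollard showed that the optimal centroids of a sample converge to those of the measure if the latter are unique, and that they obey a central limit theorem under smoothness assumptions \cite{Pol81,Pol82}. If the measure has little mass near the boundaries of its optimal cells, Levrard bounds the expected misclassified fraction by a multiple of the inverse square root of the sample size \cite{Lev15,Lev18}. These results do not decide whether \emph{all} points are classified correctly.

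Exact recovery is usually examined in the stochastic ball model, where $m$ points are drawn from a rotation-invariant distribution on each of $k$ unit balls in $\R^n$ whose centers are at least $\Delta$ apart. A semidefinite relaxation succeeds with high probability if $\Delta>2\sqrt2(1+1/\sqrt n)$ \cite{ABC}, if $\Delta>2+k^2/n$ \cite{IMPV}, or if $\Delta>2+O(\sqrt{k/n})$ \cite{LLLSW}. For $k=2$, a linear relaxation succeeds if $\Delta>1+\sqrt3$ \cite{DK}; see also \cite{DKW}, and \cite{DM} for $k$-medians. In a fixed dimension, these guarantees for $k$-means keep the balls a fixed distance apart. The limiting case $\Delta=2$ was treated by Bodmann and George \cite{BG}. They replaced the sample by the surface measure on two touching spheres and proved that the optimal partition consists of the two spheres when $n\ge3$, but not when $n=2$. De Rosa and Khajavirad \cite{DK} extended the positive result to two balls, again in this continuum limit.

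Here we ask whether the theorem of Bodmann and George can be improved to exact recovery of a sample. A rough count suggests the answer. The hyperplane halfway between the two sample means misses the point of contact by about $m^{-1/2}$, so it cuts a cap of that height from one sphere. A cap of height $t$ has measure of order $t^{(n-1)/2}$. The number of sample points in it should therefore be of order
$$
m\cdot m^{-(n-1)/4}=m^{(5-n)/4}.
$$

We show that this count governs the global minimizer. For two touching spheres, the improvement is impossible in dimensions three, four and five, and it holds from dimension six on. In dimension five the probability of recovery has the limit $\sqrt{20/23}\approx0.9325$. Above dimension five the probability of failure decays only like a power of $m$, which limits the number of touching spheres that can be recovered together. In all sufficiently high dimensions we prove that there is no other obstruction: we obtain the asymptotic probability of recovery for every arrangement of polynomially many spheres.

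Section~\ref{sec:results} states the theorems and derives the thresholds for the sample size and the gap. Section~\ref{sec:proofs} contains the remaining proofs. It first locates the optimal centroids, then reduces recovery to the emptiness of certain caps, and finally computes the probability that these caps are empty.

\section{Optimal partitions for the empirical mean-squared error}\label{sec:results}

A \emph{packing} is a list $Z=(z_1,\dots,z_k)$ of $k\ge2$ points in $\R^n$, $n\ge2$, with $\|z_i-z_j\|\ge2$ for $i\ne j$. An unordered pair at distance $2$ is a \emph{contact}. Let $\sigma_i$ be the normalized surface measure on the unit sphere about $z_i$. For each $i$ we draw a set $X_i$ of $m$ points from $\sigma_i$, all draws being independent. We write $\nu_i$ for the empirical probability measure of $X_i$.

\begin{definition}
The \emph{mean-squared error} of a partition of $X_1\cup\dots\cup X_k$ into non-empty sets $S_1,\dots,S_k$ is
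$$
\frac1{km}\sum_{i=1}^k\min_{c_i\in\R^n}\sum_{x\in S_i}\|x-c_i\|^2 .
$$
The sample is \emph{recovered} if $\{X_1,\dots,X_k\}$ is the only minimizing partition. The probability of this event is denoted by $P(Z,m)$.
\end{definition}

For $c=(c_1,\dots,c_k)$ let
$$
\Phi(c)=\sum_{i=1}^k\int\min_j\|x-c_j\|^2\,d\nu_i(x),
$$
and define $\Phi_\infty$ in the same way with $\sigma_i$ in place of $\nu_i$. We use two standard facts about an optimal partition: its means minimize $\Phi$, and no point is strictly closer to another mean than to its own. We say that $Z$ is \emph{recovered in the continuum limit} if it is, up to order, the only minimizer of $\Phi_\infty$.

Throughout, the dimension is fixed and $m\to\infty$. We let $N$ be a standard normal variable, write $t_+=\max\{t,0\}$, and set
$$
p=\frac{n-1}2,\qquad a=\frac{2^{p-1}\,\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n+1}2)},\qquad
b_n=a\,(2n)^{-p/2}\,\E|N|^p,\qquad v=\frac1{\sqrt{2nm}} .
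$$
For $n=3,4,5$ the value of $a$ is $\frac12$, $\frac{4\sqrt2}{3\pi}$, $\frac34$, respectively. We begin with the configuration of \cite{BG}.

\begin{theorem}\label{thm:two}
The probability $P_n(m)$ of recovering two touching spheres in $\R^n$ satisfies
$$
P_n(m)=\begin{cases}
O(m^{-1/2}\log m), & n=2,3,\\[2pt]
(1+o(1))\,18^{1/3}\,\Gamma(\tfrac53)\,(\pi/m)^{1/6}, & n=4,\\[2pt]
\sqrt{20/23}+o(1), & n=5,\\[2pt]
1-(b_n+o(1))\,m^{-(n-5)/4}, & n\ge6.
\end{cases}
$$
\end{theorem}

In dimensions three and four the failure involves many points.

\begin{theorem}\label{thm:count}
For two touching spheres, choose an optimal partition of the sample, and let $M$ be the least number of points that must be moved to turn it into $\{X_1,X_2\}$. Then, in distribution,
$$
\frac M{m^{1/2}}\to\frac{|N|}{\sqrt6}\quad\text{if } n=3,\qquad
\frac M{m^{1/4}}\to\frac{2^{1/4}}{3\pi}|N|^{3/2}\quad\text{if } n=4 .
$$
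\end{theorem}

If a sample is recovered, then so is its restriction to some of the spheres, since a competing partition of the restriction extends to one of the whole sample. Thus
\begin{equation}\label{eq:mono}
P(Z,m)\le P(Z',m)\qquad\text{for } Z'\subset Z .
\end{equation}
In particular, $P(Z,m)\to0$ for every packing with a contact in dimensions $n\le4$. To describe the higher dimensions, choose for each contact $\alpha=\{i,j\}$ a unit vector $e_\alpha$ parallel to $z_j-z_i$. Let $Q$ be the matrix, indexed by the contacts, with entries $Q_{\alpha\alpha'}=|\alpha\cap\alpha'|\,\ip{e_\alpha}{e_{\alpha'}}$.

\begin{theorem}\label{thm:fixed}
Let $Z$ be a fixed packing with $\kappa\ge1$ contacts. Then
$$
P(Z,m)\le\begin{cases}
\det\bigl(I+\tfrac3{40}Q\bigr)^{-1/2}+o(1), & n=5,\\[2pt]
1-(\kappa b_n+o(1))\,m^{-(n-5)/4}, & n\ge6 .
\end{cases}
$$
Equality holds in both cases if $Z$ is recovered in the continuum limit.
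\end{theorem}

Next, we allow the packing to change with $m$. Let $g_{ij}=\frac12\|z_i-z_j\|-1$ be half the gap between two spheres, and put
$$
\ell(g)=am\,\E(vN-g)_+^p,\qquad \Lambda(Z,m)=\sum_{i\ne j}\ell(g_{ij}),
$$
where the sum runs over ordered pairs. Each contact contributes $2\ell(0)=b_nm^{-(n-5)/4}$.

\begin{theorem}\label{thm:many}
Fix $n\ge6$ and $A>0$. Uniformly over all packings of at most $m^A$ spheres in $\R^n$,
$$
P(Z,m)\le e^{-\Lambda(Z,m)}+o(1).
$$
There is an absolute constant $n_0$ such that for $n\ge n_0$, with the same uniformity,
$$
P(Z,m)=e^{-\Lambda(Z,m)}+o(1).
$$
\end{theorem}

The second statement needs no assumption on the continuum limit. The value of $n_0$ given by our proof is very large, and we do not settle the equality for $6\le n<n_0$.

A \emph{chain} with spacing $\Delta$ is a packing whose centers lie on a line, with consecutive distances $\Delta$.

\begin{corollary}
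Fix $n\ge6$ and let $k=k(m)\ge2$.
\begin{enumerate}
\item[(a)] If $P(Z,m)\to1$ uniformly over all packings of $k$ spheres, then $k=o(m^{(n-5)/4})$. The converse holds if $n\ge n_0$.
\item[(b)] Let $k=\lceil m^\gamma\rceil$ with $4\gamma>n-5$, and let
$$
\Delta=2+\sqrt{\frac{\beta\log m}{nm}}
$$
with $\beta>0$ fixed. If $\beta<4\gamma-n+5$, then $P(Z,m)\to0$ for the chain of $k$ spheres with spacing $\Delta$. If $\beta>4\gamma-n+5$ and $n\ge n_0$, then $P(Z,m)\to1$ uniformly over all packings of $k$ spheres with centers at least $\Delta$ apart.
\end{enumerate}
\end{corollary}

\begin{proof}
By comparing volumes, at most $4^n$ centers lie within distance $3$ of a given point. Moreover, $\ell(1/2)$ is exponentially small in $m$. Hence, for polynomially bounded $k$, a packing with all $g_{ij}\ge g$ has $\Lambda\le4^nk\,\ell(g)+o(1)$. The chain with spacing $2+2g$ has $\Lambda\ge2(k-1)\ell(g)$.

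Part (a) follows from Theorem~\ref{thm:many} with $g=0$; by \eqref{eq:mono}, a chain of more than $m^n$ spheres may be shortened to that length. In part (b), $g=\Delta/2-1$ satisfies $(g/v)^2=\frac\beta2\log m$. Therefore $k\,\ell(g)=m^{(4\gamma-n+5-\beta)/4+o(1)}$, and Theorem~\ref{thm:many} applies again.
\end{proof}

The proofs of the upper bounds on $P$ use only that no point of a recovered sample is strictly closer to another sample mean than to its own. They therefore also bound the probability that Lloyd's algorithm stops at the correct partition, however it is initialized. They apply as well to every convex relaxation that certifies optimality of this partition.

Finally, we record the consequences for other distributions in the stochastic ball model. Here $\sigma_i$ is the translate by $z_i$ of one rotation-invariant probability measure on the closed unit ball, and sample points are counted with multiplicity.

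\begin{theorem}\label{thm:balls}
\begin{enumerate}
\item[(a)] Let $n\ge2$. Two touching balls in $\R^n$ are recovered with probability tending to one for every such measure if and only if $n\ge6$.
\item[(b)] Let the measure be uniform on the solid ball in $\R^d$, and let $Z$ be any fixed packing with $\kappa\ge1$ contacts. Then $P(Z,m)$ tends to $0$ if $d=2$ and to $\det(I+\frac3{40}Q)^{-1/2}$ if $d=3$. If $d\ge4$, then $1-P(Z,m)\sim\kappa b_{d+2}\,m^{-(d-3)/4}$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results on exact recovery}\label{sec:proofs}

We assume that $k\le m^A$ and that $m$ is large. Implied constants depend only on $n$ and $A$, and on the packing and the measure when these are fixed. A quantity is \emph{negligible} if it is $O(m^{-B})$ for every $B$. We write $i\sim j$ if $i\ne j$ and $\|z_i-z_j\|\le3$, so each index has at most $4^n$ such neighbors. We fix an absolute constant $0<r_0\le1/25$ so small that
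\begin{equation}\label{eq:r0}
3456\cdot4^n(48r_0)^{(n-3)/2}\le\tfrac14\qquad\text{for all } n\ge4 .
\end{equation}

A coordinate $T$ of a uniform point on the unit sphere has density proportional to $(1-t^2)^{p-1}$ on $[-1,1]$, and variance $1/n$. Let $F(t)=\Prob(T\ge1-t)$ be the measure of a cap of height $t$, so $F(t)=0$ for $t\le0$. Integrating the density gives
\begin{equation}\label{eq:cap}
F(t)=at^p(1+O(t))\quad(0\le t\le1),\qquad F(t)\le at^p\le(2t)^p\quad(t\ge0,\ n\ge3).
\end{equation}

\subsection{Locating the optimal centroids}

The first lemma is the theorem of Bodmann and George \cite{BG}, together with its extension to balls (compare \cite{DK}). We include a short proof.

\begin{lemma}\label{lem:BG}
For $n\ge3$ and any rotation-invariant probability measure on the closed unit ball, two touching balls are recovered in the continuum limit.
\end{lemma}

\begin{proof}
Let the centers be $\pm e$, and let $X=\varepsilon e+\xi$, where $\xi$ has the given distribution and $\varepsilon$ is an independent random sign. If $q=\Prob(X\in S)\in(0,1)$ and $b=\E[X1_{X\in S}]$, then the partition $\{S,S^c\}$ has mean-squared error $\E\|X\|^2-\|b\|^2/(q(1-q))$. The subtracted term equals $1$ for the partition into the two balls.

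Suppose $b\ne0$, and write $Y=\ip X{b}/\|b\|=\alpha\varepsilon+T'$, where $|\alpha|\le1$ and $T'$ is a coordinate of $\xi$. Let $U$ be uniform on $[-1,1]$ and independent of $\varepsilon$. Since $(1-t^2)^{p-1}$ is non-increasing in $|t|$, the variable $|T|$, and hence $|T'|$, is stochastically smaller than $|U|$. By symmetry and convexity, for $|t|\le2$,
$$
\E(Y-t)_+\le\E(\alpha\varepsilon+U-t)_+\le\E(\varepsilon+U-t)_+=(2-t)^2/8 .
$$
With $t=2-4q$ we get $\|b\|=\E[Y1_{X\in S}]\le tq+\E(Y-t)_+\le2q(1-q)$. The subtracted term is thus at most $4q(1-q)\le1$.

Equality forces $q=\frac12$ and $\E[Y1_{X\in S}]=\E Y_+=\frac12$. Since $\E(\alpha\varepsilon+U)_+=(1+\alpha^2)/4$, we then have $|\alpha|=1$, and $S$ is one of the balls up to a null set. A minimizer of $\Phi_\infty$ consists of the means of an optimal partition, so it equals $\{e,-e\}$.
\end{proof}

Let $L(r)$ be the event that every minimizer of $\Phi$ can be ordered so that $\|c_i-z_i\|\le r$ for all $i$. For a fixed packing, this event is controlled by the usual consistency argument \cite{Pol81}.

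\begin{lemma}\label{lem:consistent}
If $Z$ is fixed and is recovered in the continuum limit, then for each $r>0$ the probability that $L(r)$ fails is negligible.
\end{lemma}

\begin{proof}
Each entry of a minimizer of $\Phi$ is the mean of a non-empty set of sample points, so all minimizers lie in a fixed compact set. On this set, $\Phi_\infty\ge\Phi_\infty(Z)+3\eta$ for some $\eta>0$ outside the $r$-neighborhoods of the reorderings of $Z$. The functions $\Phi$ and $\Phi_\infty$ are uniformly Lipschitz on the compact set. Hoeffding's inequality on a finite net gives $|\Phi-\Phi_\infty|\le\eta$ on all of it, except with exponentially small probability.
\end{proof}

When $k$ grows, compactness is no longer available. We replace it by an exchange of centroids, in the spirit of local search \cite{KMN}. The geometric input uses Blichfeldt's idea \cite{Bli} of enlarging the balls of a packing while keeping their overlap bounded. Let $B(c)$ be the closed ball about $c$ with radius $\sqrt{7/6}$, and note that $\sqrt{7/6}\ge1+2r_0$.

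\begin{lemma}\label{lem:blich}
For $n\ge3$, every packing, and every $c\in\R^n$,
$$
\sum_{i:\,\|c-z_i\|\ge1}\sigma_i(B(c))\le18\,(15/16)^{n/2}.
$$
\end{lemma}

\begin{proof}
Let $r=\|c-z_i\|\ge1$, and let $\xi$ be a unit vector with $z_i+\xi\in B(c)$. Then $2\ip\xi{c-z_i}\ge r^2-\frac16$. For $1\le s\le\frac43$ it follows that
$$
\|z_i+s\xi-c\|^2\le s^2-(s-1)r^2+\tfrac s6\le s^2-\tfrac{5s}6+1\le\tfrac53 .
$$
For each $i$, these points $z_i+s\xi$ fill a set whose volume is $((4/3)^n-1)\sigma_i(B(c))$ times that of the unit ball.

If $l$ centers lie within distance $4/3$ of a point $y$, then summing over these centers gives
$$
2l(l-1)\le\sum_{i<j}\|z_i-z_j\|^2\le l\sum_i\|z_i-y\|^2\le\tfrac{16}9l^2,
$$
so $l\le9$. Thus no point belongs to more than nine of the sets. The sum in the lemma is therefore at most $9(5/3)^{n/2}/((4/3)^n-1)$, and $(4/3)^n\ge2$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:swap}
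There is an absolute constant $n_0\ge6$ such that for $n\ge n_0$ the probability that $L(r_0)$ fails is negligible, uniformly over all packings with $k\le m^A$.
\end{lemma}

\begin{proof}
By the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL}, $\nu_i$ and $\sigma_i$ differ by at most $m^{-1/4}$ on every half-space, except with probability at most $8(m+1)^{n+1}e^{-\sqrt m/32}$. Assume this bound on the difference for all $i$, and put
$$
\theta=18(15/16)^{n/2}+n^{-1/2}+4^nm^{-1/4}.
$$
A ball $B(c)$ meets at most $4^n$ spheres, each in a cap. Using Lemma~\ref{lem:blich}, the symmetry $\sigma_i(B(z_j))=\sigma_j(B(z_i))$, and $\E|T|\le n^{-1/2}$, we obtain for all $c,w\in\R^n$ and all $i$
\begin{equation}\label{eq:theta}
\sum_{j:\,\|c-z_j\|\ge1}\nu_j(B(c))\le\theta,\qquad
\sum_{j\ne i}\nu_i(B(z_j))\le\theta,\qquad
\int\ip{x-z_i}w_+\,d\nu_i\le\theta\|w\| .
\end{equation}
Choose $n_0$ so that $\theta<r_0^2/7$ for each $n\ge n_0$ and all large $m$.

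Consider the $k$ centroids of a minimizer of $\Phi$. Whenever some centroid lies within distance $r_0$ of $z_i$, retain one that is nearest to $z_i$ and call it $c_i$. Let $J$ be the set of the other indices. Exactly $|J|$ centroids are not retained, and we call them spare. Let $d(x)$ be the squared distance from $x$ to the nearest retained centroid, or $\infty$ if there is none. For $x\in X_i$ set
$$
f(x)=d(x)\quad\text{if } i\notin J,\qquad f(x)=\min\{d(x),1+r_0^2\}\quad\text{if } i\in J .
$$
Then $f\le(1+r_0)^2\le7/6$. Put $\Psi=\sum_i\int f\,d\nu_i$.

First, replace the spare centroids by the points $z_i$, $i\in J$. The new cost of each point $x$ is at most $f(x)$. If $x\in X_i$ with $i\in J$ and $x$ lies in no $B(z_j)$ with $j\ne i$, then $f(x)=1+r_0^2$, while the new cost is at most $1$. By \eqref{eq:theta},
\begin{equation}\label{eq:new}
\min\Phi\le\Psi-(1-\theta)r_0^2|J| .
\end{equation}

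Second, the original cost of $x$ is at least $f(x)-\sum_c(f(x)-\|x-c\|^2)_+$, where $c$ runs over the spare centroids. Fix such a $c$ and consider $\sum_i\int(f(x)-\|x-c\|^2)_+\,d\nu_i$. The indices with $\|c-z_i\|\ge1$ contribute at most $2\theta$, because the integrand vanishes outside $B(c)$. At most one index has $\|c-z_i\|<1$. For this index and $x\in X_i$,
$$
f(x)-\|x-c\|^2\le\begin{cases}
2\ip{x-z_i}{c-z_i} & \text{if } i\in J, \text{ since } \|c-z_i\|>r_0,\\
2\ip{x-z_i}{c-c_i} & \text{if } i\notin J, \text{ since } \|c-z_i\|\ge\|c_i-z_i\| .
\end{cases}
$$
Its contribution is at most $4\theta$, so $\min\Phi\ge\Psi-6\theta|J|$. As $6\theta<(1-\theta)r_0^2$, comparison with \eqref{eq:new} shows that $J$ is empty.
\end{proof}

\subsection{The offsets of the separating hyperplanes}\label{sub:offset}

Let $y_i=z_i+u_i$ be the mean of $X_i$. For $i\ne j$ and $x\in X_i$ define
\begin{gather*}
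e_{ij}=\frac{z_j-z_i}{\|z_j-z_i\|},\qquad s_{ij}=-\tfrac12\ip{u_i+u_j}{e_{ij}},\\
D_j(x)=1-\ip{x-z_i}{e_{ij}},\qquad h_j(x)=\frac{\|x-y_j\|^2-\|x-y_i\|^2}{2\|z_j-z_i\|}.
\end{gather*}
The \emph{offset} $s_{ij}=-s_{ji}$ has mean zero and variance $v^2$. It measures how far the hyperplane between $y_i$ and $y_j$ has moved toward $z_i$. The \emph{depth} $D_j(x)$ has distribution function $F$. In a recovered sample, all \emph{margins} $h_j(x)$ are non-negative.

The next lemma is deterministic and holds for arbitrary vectors $u_i,u_j$.

\begin{lemma}\label{lem:margin}
Suppose $\|u_i\|,\|u_j\|\le\tau\le1/100$ and $\|x-z_i\|\le1$. With $t=g_{ij}+D_j(x)$,
\begin{equation}\label{eq:margin}
|h_j(x)-(t-s_{ij})|\le\tau\Bigl(g_{ij}+\sqrt{2D_j(x)}+\tau\Bigr).
\end{equation}
In particular, $h_j(x)\ge t/2$ if $t\ge8\tau$, and $|h_j(x)-(t-s_{ij})|\le5\tau^{3/2}$ if $t\le8\tau$.
\end{lemma}

\begin{proof}
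Write $g=g_{ij}$, $e=e_{ij}$ and $\xi=x-z_i$. Then
$$
\|x-y_j\|^2-\|x-y_i\|^2=2\bigl\langle 2(1+g)e+u_j-u_i,\ (1+g)e-\xi+\tfrac12(u_i+u_j)\bigr\rangle .
$$
After division by $4(1+g)$, the term $2(1+g)e$ in the first factor yields $t-s_{ij}$. The rest is bounded as in \eqref{eq:margin}, because $\|e-\xi\|^2\le2D_j(x)$. For the last two claims, use $\sqrt{2D_j(x)}\le2$ and $\sqrt{2D_j(x)}\le4\sqrt\tau$, respectively.
\end{proof}

For the rest of this subsection let $n\ge4$, and put
$$
\tau=m^{-0.49},\qquad\delta=m^{-0.7},
$$
so that $\tau^{3/2}=o(\delta)$ and $\delta=o(m^{-2/3})$. We call the sample \emph{regular} if $\|u_i\|\le\tau$ for all $i$ and
\begin{equation}\label{eq:regular}
\nu_i(D_j\le t)\le6F(2t)+\tau^{3/2}\qquad\text{for all } i\sim j \text{ and } t\ge\tau .
\end{equation}
The probability of an irregular sample is negligible. For the means this follows from Hoeffding's inequality. For \eqref{eq:regular}, it suffices to have $\nu_i(D_j\le t)\le6F(t)+\tau^{3/2}$ at the $O(\log m)$ values $t=2^l\tau\le2$. By Chernoff's bound, each of these inequalities fails with probability at most $2^{-m\tau^{3/2}}$.

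We now show that margins much smaller than the typical offset already imply optimality. The passage from a bound on the mass near the boundaries to quadratic growth of the error follows an idea of Levrard \cite{Lev15,Lev18}, applied here to the empirical measure and uniformly in $k$.

\begin{lemma}\label{lem:local}
Let $n\ge4$. If the sample is regular, $L(r_0)$ holds, and all margins are at least $\delta/2$, then the sample is recovered.
\end{lemma}

\begin{proof}
Let $i\sim j$. By Lemma~\ref{lem:margin}, $h_j(x)\le r$ implies $D_j(x)\le\max\{2r,8\tau\}$. Hence \eqref{eq:cap} and \eqref{eq:regular} give $\nu_i(h_j\le r)\le6(8r)^p+O(\tau^{3/2})$. The left side vanishes for $r<\delta/2$, and $\tau^{3/2}=o(\delta)$. Thus, uniformly in $r\ge0$,
\begin{equation}\label{eq:thin}
\nu_i(h_j\le r)\le r\bigl(48(8r)^{p-1}+o(1)\bigr).
\end{equation}

Let $c_1,\dots,c_k$ be the means of an optimal partition, ordered so that $\|c_i-z_i\|\le r_0$. Put $w_i=\|c_i-y_i\|\le2r_0$ and $w_{ij}=\max\{w_i,w_j\}$. A point $x\in X_i$ can be closer to $c_j$ than to $c_i$ only if $i\sim j$. In that case, the inequality $\bigl|\|x-c\|^2-\|x-y\|^2\bigr|\le\|c-y\|(\|x-c\|+\|x-y\|)$ gives
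$$
\|x-c_i\|^2-\|x-c_j\|^2\le3w_i+9w_j-4h_j(x)\le12w_{ij}-4h_j(x).
$$
Since all margins are positive and $y_i$ is the mean of $\nu_i$, we have $\sum_i\int\|x-c_i\|^2d\nu_i=\Phi(y)+\sum_iw_i^2$. Summing over ordered pairs and using \eqref{eq:thin}, we get
\begin{align*}
\Phi(c)&\ge\Phi(y)+\sum_iw_i^2-\sum_{i\sim j}12w_{ij}\,\nu_i(h_j\le3w_{ij})\\
&\ge\Phi(y)+\sum_iw_i^2-\bigl(1728(48r_0)^{p-1}+o(1)\bigr)\sum_{i\sim j}w_{ij}^2 .
\end{align*}
The last sum is at most $2\cdot4^n\sum_iw_i^2$, so \eqref{eq:r0} yields $\Phi(c)\ge\Phi(y)+\frac12\sum_iw_i^2$. As $c$ minimizes $\Phi$, it follows that $c=y$. The positive margins then force the partition to be $\{X_1,\dots,X_k\}$.
\end{proof}

The offsets and the depths come from the same sample, so we have to separate them. For fixed $i$, the caps $\{D_j\le2\tau\}$ with $j\sim i$ are disjoint, because the law of cosines gives $\ip{e_{ij}}{e_{ij'}}\le5/6$ for distinct neighbors. Let $K_i$ be their union. Replace each point of $X_i\cap K_i$ by an independent draw from $\sigma_i$ conditioned on the complement of $K_i$, and keep the other points. Let $z_i+u_i'$ and $s_{ij}'$ be the means and offsets of this modified sample.

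Given which original points lie in the caps, and where, the modified points are independent with the conditioned distributions. Hence the vectors $u_i'$ are independent of each other and of the original points in the caps. Moreover, $\sigma_i(K_i)=O(\tau^{3/2})$. Thus $u_i'$ is an average of $m$ independent, identically distributed vectors in the unit ball, each with mean $O(\tau^{3/2})$ and covariance $I/n+O(\tau^{3/2})$. In particular,
\begin{equation}\label{eq:moments}
\E s_{ij}'=O(\tau^{3/2}),\qquad\operatorname{Var}s_{ij}'=v^2\bigl(1+O(\tau^{3/2})\bigr).
\end{equation}
With the sum again taken over ordered pairs, define
$$
t_{ij}^\pm=\min\{s_{ij}'\pm2\delta-g_{ij},\,2\tau\},\qquad W_\pm=am\sum_{i\sim j}(t_{ij}^\pm)_+^p .
$$

\begin{lemma}\label{lem:sandwich}
Let $n\ge4$. There is a constant $C$ such that, up to negligible terms,
$$
\E e^{-(1+C\tau)W_+}-\Prob(L(r_0)\text{ fails})\ \le\ P(Z,m)\ \le\ \E e^{-(1-C\tau)W_-}.
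$$
\end{lemma}

\begin{proof}
Let $H_\pm$ be the event that $D_j(x)>t_{ij}^\pm$ for all $i\sim j$ and all $x\in X_i$. Suppose the sample is regular. Then $\|u_i'-u_i\|\le2\nu_i(K_i)=O(\tau^{3/2})$, so $|s_{ij}'-s_{ij}|\le\delta$ and the truncation at $2\tau$ has no effect.

If $H_-$ fails, then some point has $g_{ij}+D_j(x)\le s_{ij}-\delta$. Its margin is negative by Lemma~\ref{lem:margin}, and the sample is not recovered. If $H_+$ holds, then $g_{ij}+D_j(x)>s_{ij}+\delta$ for all $i\sim j$ and $x\in X_i$, while $g_{ij}>1/2$ for the other pairs. By Lemma~\ref{lem:margin}, all margins are at least $\delta/2$. By Lemma~\ref{lem:local}, the sample is then recovered unless $L(r_0)$ fails.

It remains to compute $\Prob(H_\pm)$. Since $t_{ij}^\pm\le2\tau$, independence, the disjointness of the caps and \eqref{eq:cap} give
$$
\Prob(H_\pm\mid u_1',\dots,u_k')=\prod_i\Bigl(1-\sum_{j:\,j\sim i}F(t_{ij}^\pm)\Bigr)^m=e^{-(1+O(\tau))W_\pm}.
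$$
Taking expectations completes the proof.
\end{proof}

\subsection{The probability of recovery}\label{sub:prob}

We use two classical estimates \cite[Chapters V and VIII]{Pet}; see \cite{CFS} for the uniformity of the second. Let $S_m$ be $m^{-1/2}$ times a sum of $m$ independent, identically distributed variables with mean zero and variance one, bounded by a fixed constant. The Berry--Esseen theorem states that $|\Prob(S_m>x)-\Prob(N>x)|=O(m^{-1/2})$ uniformly in $x$. Cram\'er's theorem implies that $\Prob(S_m>x)/\Prob(N>x)\to1$ uniformly for $0\le x\le2\log m$. Both estimates are uniform over all such distributions. By the first, the second extends to $x<0$.

\begin{lemma}\label{lem:mean}
Let $n\ge6$. Each term of $W_\pm$ is $O(m^{-1/5})$, and $\operatorname{Var}W_\pm=O(m^{-1/5})\,\E W_\pm$. Up to a negligible term, $\E W_\pm=(1+o(1))\Lambda(Z,m)$.
\end{lemma}

\begin{proof}
Each term is at most $am(2\tau)^p=O(m^{-1/5})$, since $p\ge5/2$. The terms are non-negative, and two of them are independent unless they share an index. A given term shares an index with at most $4^{n+1}$ terms. This proves the variance bound.

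For the mean we compare
$$
\E(t_{ij}^\pm)_+^p=\int_0^{2\tau}pr^{p-1}\Prob(s_{ij}'\pm2\delta>g_{ij}+r)\,dr
$$
with
$$
\E(vN-g_{ij})_+^p=\int_0^\infty pr^{p-1}\Prob(vN>g_{ij}+r)\,dr .
$$
Let $0\le t\le v\log m$. By \eqref{eq:moments}, the event $s_{ij}'\pm2\delta>t$ says that the standardized version of $s_{ij}'$ exceeds $t/v+O(m^{-1/5})$. A shift of this size changes the normal tail by a factor $1+O(m^{-1/5}\log m)$. By Cram\'er's theorem, the two integrands therefore agree up to a uniform factor $1+o(1)$ where $g_{ij}+r\le v\log m$. This range lies within $r<2\tau$.

By Hoeffding's inequality and the normal tail bound, the remaining parts of both integrals are $O(e^{-c\log^2m})$ for some $c>0$. The same holds for the terms of $\Lambda$ with $g_{ij}>1/2$. These errors stay negligible after multiplication by $mk^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
It suffices to consider sequences of packings along which $\Lambda$ has a limit $\lambda\in[0,\infty]$. By Lemma~\ref{lem:mean} and Chebyshev's inequality, $W_\pm\to\lambda$ in probability. Both expectations in Lemma~\ref{lem:sandwich} thus tend to $e^{-\lambda}$. This gives the upper bound for $n\ge6$. For $n\ge n_0$, Lemma~\ref{lem:swap} gives the matching lower bound.
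\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemmas~\ref{lem:consistent} and~\ref{lem:sandwich}, it is enough to evaluate the expectations $\E e^{-(1\pm C\tau)W_\pm}$.

If $n\ge6$, then $W_\pm=O(m^{-1/5})$ because $k$ is fixed. By Lemma~\ref{lem:mean},
$$
1-\E e^{-(1\pm C\tau)W_\pm}\sim\E W_\pm\sim\Lambda(Z,m)\sim\kappa b_nm^{-(n-5)/4}.
$$

If $n=5$, then $p=2$ and $a=3/4$. Since $\sqrt m\,\tau^{3/2}\to0$, the vectors $\sqrt{5m}\,u_i'$ converge in distribution to independent standard normal vectors $N_i$. Also $\sqrt m\,\delta\to0$ and $\sqrt m\,\tau\to\infty$. The terms with $g_{ij}>0$ vanish with probability tending to one. The two terms of a contact combine by $s_+^2+(-s)_+^2=s^2$. Hence, in distribution,
$$
W_\pm\to\frac3{80}\sum_{\alpha=\{i,j\}}\ip{N_i+N_j}{e_\alpha}^2=\frac3{80}\|G\|^2,
$$
where the sum runs over the contacts and $G$ is a centered normal vector with covariance $Q$. Finally, $\E e^{-3\|G\|^2/80}=\det(I+\frac3{40}Q)^{-1/2}$.
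\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We separate three ranges of the dimension.

\emph{Case I: $n\ge5$.} Apply Lemma~\ref{lem:BG} and Theorem~\ref{thm:fixed} with $\kappa=1$ and $Q=(2)$. For $n=5$ the limit is $(1+\frac3{20})^{-1/2}=\sqrt{20/23}$.

\emph{Case II: $n=4$.} By Lemmas~\ref{lem:BG}, \ref{lem:consistent} and~\ref{lem:sandwich}, up to negligible terms,
$$
\E e^{-(1+C\tau)am(|s_{12}'|+4\delta)^{3/2}}\le P_4(m)\le\E e^{-(1-C\tau)am(|s_{12}'|-2\delta)_+^{3/2}}.
$$
Removing the truncation on the right costs at most $e^{-am\tau^{3/2}}$, which is negligible. Both functions of $s_{12}'$ have total variation at most $2$. By the Berry--Esseen theorem, we may replace $s_{12}'$ by a normal variable with the same mean and variance, at a cost of $O(m^{-1/2})$.

In the resulting integrals substitute $s=(am)^{-2/3}r$. Using \eqref{eq:moments}, $\delta=o(m^{-2/3})$ and $m^{-2/3}=o(v)$, dominated convergence shows that both are asymptotic to
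$$
\frac{(am)^{-2/3}}{v\sqrt{2\pi}}\int_{-\infty}^\infty e^{-|r|^{3/2}}dr
=\frac{4\,\Gamma(\frac53)}{\sqrt\pi}\Bigl(\frac{3\pi}{4\sqrt2}\Bigr)^{2/3}m^{-1/6}
=18^{1/3}\,\Gamma(\tfrac53)\Bigl(\frac\pi m\Bigr)^{1/6}.
$$

\emph{Case III: $n=2,3$.} For a suitable constant $C'$, Hoeffding's inequality and \eqref{eq:cap} show that the following holds with probability $1-O(1/m)$. Both $\|u_i\|$ are at most $C'\sqrt{(\log m)/m}$, and each sphere carries a sample point of depth at most $C'(\log m)/m$. If the margins of these two points are non-negative, then \eqref{eq:margin} gives $|s_{12}|=O((\log m)/m)$. By the Berry--Esseen theorem, this has probability $O(m^{-1/2}\log m)$.
\end{proof}

\subsection{The number of misplaced points}

In dimension three the misplaced points pull the centroids far enough to double the offset. In dimension four this effect is of lower order.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
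All order symbols in this proof hold in probability. Let $e=e_{12}$, and let the optimal partition $\{S_1,S_2\}$ have means $z_1+\hat u_1$ and $z_2+\hat u_2$. By Lemmas~\ref{lem:BG} and~\ref{lem:consistent}, we can order the sets so that
$$
\omega=\max\{\|\hat u_1\|,\|\hat u_2\|,m^{-1/2}\}=o(1).
$$
Put $s=-\frac12\ip{\hat u_1+\hat u_2}e$, $M_1=|X_1\cap S_2|$ and $M_2=|X_2\cap S_1|$.

Apply Lemma~\ref{lem:margin} to $\hat u_1,\hat u_2$, with $\omega$ in place of $\tau$. A point of $X_1$ belongs to $S_2$ if its depth is below $s-5\omega^{3/2}$, and to $S_1$ if its depth is above $s+5\omega^{3/2}$. The corresponding statement for $X_2$ holds with $-s$.

The fraction of $X_i$ with depth at most $t$ is $(1+o(1))F(t)$, uniformly for $t\ge m^{-0.6}$. To see this, fix $\eta>0$ and apply Chernoff's bound at the $O(\log m)$ relevant values of $t$ for which $F(t)$ is a power of $1-\eta$, noting that $mF(m^{-0.6})$ has order at least $m^{0.1}$. Since $F(m^{-0.6})=o(\omega^p)$, we conclude that
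\begin{equation}\label{eq:M}
M_1/m=a\,s_+^p+o(\omega^p),\qquad M_2/m=a\,(-s)_+^p+o(\omega^p).
\end{equation}

Every misplaced point has depth at most $8\omega$, so it lies within $4\sqrt\omega$ of the contact point $z_1+e=z_2-e$. Summing $x-z_i$ over $S_i$ and using $|S_i|=m(1+O(\omega))$ gives
$$
\hat u_i=u_i+\frac{M_2-M_1}m\,e+o(\omega),\qquad i=1,2 .
$$
For $n=4$, the middle term is $o(\omega)$ by \eqref{eq:M}, so $s=s_{12}+o(\omega)$. For $n=3$, it equals $-\frac s2e+o(\omega)$. Then $s=s_{12}+\frac s2+o(\omega)$, that is, $s=2s_{12}+o(\omega)$.

In both cases $\omega\le2\max_i\|u_i\|+m^{-1/2}+o(\omega)$, so $\omega=O(m^{-1/2})$. By \eqref{eq:M},
$$
M=M_1+M_2=am|s|^p+o(m^{1-p/2}).
$$
Since $s_{12}/v\to N$ in distribution, inserting the values of $a$ and $v$ gives the two limits.
\end{proof}

\subsection{Other rotation-invariant distributions}

Lemmas~\ref{lem:consistent}, \ref{lem:margin} and~\ref{lem:local} do not require the sample points to lie on the boundaries of the balls. This leads to the last theorem.

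\begin{proof}[Proof of Theorem~\ref{thm:balls}]
(a) Necessity follows from Theorem~\ref{thm:two}. Let $n\ge6$. The given measure is a mixture of surface measures of radius at most one, so it assigns probability at most $F(t)$ to a cap of height $t<1$. The sample is therefore regular except with negligible probability, as before. With probability at least $1-2mF(8\tau)=1-o(1)$, no point has depth at most $8\tau$. In that case all margins are at least $4\tau\ge\delta/2$ by Lemma~\ref{lem:margin}. Lemmas~\ref{lem:BG}, \ref{lem:consistent} and~\ref{lem:local} now give recovery.

(b) Every packing of solid balls is recovered in the continuum limit, by the classical comparison with a ball \cite{GL}, which we recall. Suppose the Voronoi cell of $c_j$ meets the union of the balls in a set whose volume is $q_j$ times that of the unit ball. This set contributes at least $\frac d{d+2}q_j^{1+2/d}$ to $\Phi_\infty$, with equality only if it is a ball about $c_j$ up to a null set. Since $\sum_jq_j=k$, convexity gives $\Phi_\infty(c)\ge\frac{kd}{d+2}=\Phi_\infty(Z)$. Equality forces these sets to be non-overlapping unit balls inside the union. A ball in $\R^d$, $d\ge2$, stays connected when the finitely many contact points are removed, so each of them is one of the given balls.

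A coordinate of a uniform point in the ball of $\R^d$ has density proportional to $(1-t^2)^{(d-1)/2}$. This is the distribution of $T$ for $n=d+2$, and the covariance of the point is $I/n$. Sections~\ref{sub:offset} and~\ref{sub:prob}, apart from the appeal to Lemma~\ref{lem:swap}, use only these two facts about the distribution, its support in the unit ball, and the bound $4^d\le4^n$ on the number of neighbors. Hence Theorem~\ref{thm:fixed} holds with equality for $n=d+2$, which covers $d\ge3$. For $d=2$, use \eqref{eq:mono} and the upper bound in Case II of the proof of Theorem~\ref{thm:two}.
\end{proof}

\end{document}
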